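# Identifiability and Sharp Stability for the Observable Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The observable Wasserstein pseudo-metric $\theta_{1,n}$ compares probability measures on a metric space through weighted minima of the distances to $n+1$ anchor points. It is known to separate measures whose supports have metric covering dimension at most $n$. We show that one anchor suffices in every finite dimension, with a hypothesis on only one of the two measures. Additional anchors matter instead for stability. On a compact space of doubling dimension $s$, we prove that $w_1\le C\,\theta_{1,n}^{1/(s+1)}$ with $O(s\log s)$ anchors, and that no finite number of anchors gives a better exponent. With one anchor a Hölder estimate still holds, but its best exponent is exponentially small in $s$. The main tool is an exact inclusion–exclusion formula of low order for balls with random radii.

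## 1 Introduction

The aim of this paper is to determine how well a probability measure on a metric space $(X,d)$ can be recovered from its distances to a few points. We work in the framework of Lopes dos Santos, Vicente Mauri, Mio and Needham [1]. They push measures forward to the line by the observables in $\Lambda_n(X)$, which are weighted minima of $n+1$ distance functions. The largest resulting Wasserstein $p$-distance is denoted by $\theta_{p,n}$, and it is a lower bound for $w_p$. Their Stratified Injectivity Theorem [1, Theorem 10] shows that $\Lambda_n(X)$ separates measures whose supports have metric covering dimension at most $n$. It gives no estimate of $w_p$ in terms of $\theta_{p,n}$.

For $n=0$, injectivity is the classical question of whether balls determine measures. Davies [2] showed that this can fail on a compact space. It holds on doubling spaces, a result attributed to Anderson (see [3, 5]), and on separable Banach spaces [4]. Recently, van Delft [5] gave characterizations of the property and proved that intersections of two balls determine measures on Davies' space. These results are qualitative. Hölder estimates are known for linear projections of $\mathbb R^d$ [6, 7], but their proofs use the linear structure.

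We strengthen the theorem of [1] in two ways. First, Theorem 2 lowers the order from $n$ to $0$. It asks only that one of the two measures be carried by countably many sets of finite metric covering dimension. The proof is a short covering argument of a classical kind.

Second, we make recovery quantitative. Let $X$ be compact, with diameter at most $1$ and doubling dimension at most $s$, where $s\geq1$. Our main result, Theorem 7, gives an absolute constant $C$ such that
$$
w_1(\mu,\nu)\le 2^{C\log^2(s+1)}\,\theta_{1,n}(\mu,\nu)^{1/(s+1)}\qquad\text{whenever } n\ge Cs\log(s+1).
$$
The exponent is optimal for every such $n$ (Proposition 8). The required order is nearly linear in $s$, although the metric covering dimension can be exponential in $s$ (Remark 3). For $n=0$, Theorem 9 shows that the best exponent valid on all such spaces is $2^{-\Theta(s)}$.

The main difficulty is to express the cells of a partition through intersections of few balls, when exponentially many balls overlap. Naiman and Wynn [8] obtained short inclusion–exclusion formulas for Euclidean balls. Goaoc, Matoušek, Paták, Safernová and Tancer [9] obtained them for set systems with few Venn regions. A doubling bound does not directly control the number of regions well enough, so we randomize the radii, one digit at a time. Randomization was used in doubling spaces by Gupta, Krauthgamer and Lee [10] to build partitions, and by Huang, Jiang, Li and Wu [11] to bound the shattering dimension of a perturbed distance. Here the distance must be kept unchanged, because it defines the observables.

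**Organization.** Section 2 fixes notation and relates observables to balls. Section 3 contains the injectivity results. Section 4 proves the inclusion–exclusion formula. Section 5 derives the stability estimates and examines their sharpness. Section 6 lists what remains open.

## 2 Observables and Balls

Let $(X,d)$ be a Polish metric space and $P(X)$ its set of Borel probability measures. Balls $B(a,r)$ are open, and $\log$ is taken to base $2$. As in [1], put $f_a=d(\cdot,a)$ and
$$
\Lambda_n(X)=\Big\{\min_{0\le i\le n}\alpha_if_{a_i}: a_i\in X,\ \alpha_i\in[0,1]\Big\}.
$$
The *$n$-distance transform* $T^n_\mu$ sends $f\in\Lambda_n(X)$ to $f_\sharp\mu$. For measures with finite $p$-th moments,
$$
\theta_{p,n}(\mu,\nu)=\sup_{f\in\Lambda_n(X)}w_p(f_\sharp\mu,f_\sharp\nu).
$$

**Definition 1.**

(i) The *metric covering dimension* $\xi_X(S)$ of a closed set $S$ [1] is the least $m$ with the following property. Every cover of $S$ by open subsets of $X$ is refined by a cover of $S$ by balls, such that no point of $X$ lies in more than $m+1$ of them.

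(ii) The space $X$ has *doubling dimension at most $s$* if, for all $r>0$, every set of diameter at most $2r$ is a union of at most $2^s$ sets of diameter at most $r$.

An *$r$-net* is a maximal set whose points are at mutual distances greater than $r$. Every point of $X$ is at distance at most $r$ from such a net. Under (ii), a set of diameter at most $2^lr$, with $l\geq0$ an integer, can be partitioned into at most $2^{sl}$ sets of diameter at most $r$. It therefore contains at most $2^{sl}$ points of an $r$-net.

Throughout, $\sigma=\mu-\nu$. We use two standard facts for compact $X$ [12]. The distance $w_1(\mu,\nu)$ is the supremum of $\int f\,d\sigma$ over 1-Lipschitz functions $f$. Also,
$$
w_1(f_\sharp\mu,f_\sharp\nu)=\int_{\mathbb R}|\sigma(\{f<t\})|\,dt. \tag{1}
$$

**Lemma 1.** *Let $X$ be compact, $k\le n+1$, $a_1,\dots,a_k\in X$ and $r_1,\dots,r_k\ge r>0$. Let $E_\lambda$ be an intersection of $k$ sets, the $i$-th being $B(a_i,\lambda r_i)$ or its complement, where the choice does not depend on $\lambda$. Then*
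$$
\int_0^\infty|\sigma(E_\lambda)|\,d\lambda\le \frac{2^k}{r}\,\theta_{1,n}(\mu,\nu).
$$

*Proof.* For nonempty $S\subseteq\{1,\dots,k\}$, the observable $f=\min_{i\in S}(r/r_i)f_{a_i}$ satisfies $\{f<\lambda r\}=\bigcup_{i\in S}B(a_i,\lambda r_i)$. By (1),
$$
\int_0^\infty\Big|\sigma\Big(\bigcup_{i\in S}B(a_i,\lambda r_i)\Big)\Big|\,d\lambda\le\frac{\theta_{1,n}(\mu,\nu)}{r}. \tag{2}
$$
Write the indicator of each ball as $1$ minus the indicator of its complement. Then $\mathbf 1_{E_\lambda}$ becomes a signed sum of at most $2^k$ indicators, each of $X$ or of the complement of such a union. Since $\sigma(X)=0$, the claim follows. ∎

## 3 Identifiability from One or Two Anchors

The dimension of the support places no demand on the order of the transform.

**Theorem 2 (One-Anchor Injectivity).** *Let $\mu\in P(X)$ be concentrated on a countable union of closed sets, each of finite metric covering dimension. If $\nu\in P(X)$ and $T^0_\mu=T^0_\nu$, then $\mu=\nu$.*

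*Proof.* Let $\sigma=\sigma^+-\sigma^-$ be the Jordan decomposition. By hypothesis, $\sigma^+$ and $\sigma^-$ agree on balls. Suppose that $\mu\ne\nu$. Then $0\neq\sigma^+\le\mu$. By mutual singularity and inner regularity, there are a closed set $S$ with $m=\xi_X(S)<\infty$ and a compact set $K\subseteq S$ such that $\sigma^+(K)>0=\sigma^-(K)$.

Let $U\supseteq K$ be open. Refine the cover $\{U,X\setminus K\}$ of $S$ as in Definition 1(i). The balls that meet $K$ lie in $U$, and finitely many distinct ones $B_i$ cover $K$. Hence
$$
\sigma^+(K)\le\sum_i\sigma^+(B_i)=\sum_i\sigma^-(B_i)\le(m+1)\,\sigma^-(U).
$$
Shrinking $U$ to $K$ gives $\sigma^+(K)=0$, a contradiction. ∎

A second anchor can replace the dimension hypothesis when the set of distances has gaps. Davies' space has only countably many distances, so the next statement extends van Delft's result for that space [5].

**Proposition 3.** *Let $X$ be compact, and suppose that $\{d(x,y):x,y\in X\}$ contains no interval $(0,\epsilon)$. Then $T^1_\mu=T^1_\nu$ implies $\mu=\nu$.*

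*Proof.* The measure $\sigma$ vanishes on balls and on unions of two balls, hence on intersections of two balls. A ball whose radius is not a distance is clopen. So the algebra of clopen sets generates the Borel sets, and it suffices to show that $\sigma(U)=0$ for each nonempty clopen $U$.

Choose $t>0$ that is not a distance, so small that $B(x,t)\subseteq U$ for all $x\in U$. By compactness, some interval $(t-\gamma,t+\gamma)$ contains no distance. Partition $U$ into finitely many nonempty Borel sets $Q_i$ of diameter less than $\gamma$, and pick $x_i\in Q_i$. Then $B(x_i,t)$ is the union of those $Q_j$ with $d(x_i,x_j)<t$.

Define matrices by $A_{ij}=\mathbf 1[d(x_i,x_j)<t]$ and $W=\operatorname{diag}(\sigma(Q_j))$. Since $A$ is symmetric,
$$
(AWA)_{il}=\sigma\big(B(x_i,t)\cap B(x_l,t)\big)=0.
$$
Thus $(AW)^2=0$. As $A_{ii}=1$, we get $\sigma(U)=\operatorname{tr}(AW)=0$. ∎

## 4 Inclusion–Exclusion with Random Radii

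In this section $s\ge s_0$, where $s_0$ is a sufficiently large absolute constant.

For Boolean variables $u_i\in\{0,1\}$, a *literal* is $u_i$ or $1-u_i$. A *conjunction of length $k$* is a product of $k$ literals in distinct variables. Any product of literals is zero or a conjunction. We write
$$
u^P=\prod_{i\in P}u_i,\qquad \bar u^S=\prod_{i\in S}(1-u_i).
$$
A *signed sum* has coefficients $\pm1$, with repetitions allowed.

**Definition 2.** An *$s$-system* is a nonempty set $Y$ with functions $g_i\colon Y\to\mathbb R$, $i\in I$, such that:

(i) $|I|\le2^{4s}$;

(ii) for each integer $l\ge0$, the set $Y$ has a partition into at most $2^{s(l+2)}$ pieces, on each of which every $g_i$ oscillates by at most $2^{-l}$.

We now define the law of the radii. Put $\ell_j=2^{4s(3/4)^j}$, and let $J$ be the first index with $\ell_J\le s^{100}$. Then $1\le J\le3\log s$. Set
$$
t_i=1+\sum_{j=1}^J4^{-j}\beta_{ij}+4^{-J-1}\zeta_i,\qquad \eta=2^{-\lceil109\log s\rceil}. \tag{3}
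$$
Here all variables are independent, $\beta_{ij}$ is Bernoulli with mean $\ell_{j-1}^{-1/3}$, and $\zeta_i$ is uniform on $[0,1]$. The law of $t_i$ depends only on $s$. Let
$$
V(t)=\Big\{\big(\mathbf 1[g_i(y)<t_i']\big)_{i\in I}:\ y\in Y,\ t_i'\in[t_i,t_i+\eta]\text{ for all }i\Big\}.
$$

**Proposition 4.** *There is an absolute constant $C_0$ such that the following holds for every $s$-system. Outside an event of probability at most $2^{-13s}$, the function $\bar u^I$ agrees on $V(t)$ with a signed sum of at most $2^{C_0s\log^2s}$ conjunctions, each of length at most $C_0s\log s$.*

Two lemmas are needed. The first is a halving argument of the type used for decision trees in [13].

**Lemma 5.** *Let $V\subseteq\{0,1\}^T$ have at most $2^k$ elements, where $k\ge0$ is an integer. Every conjunction agrees on $V$ with a signed sum of at most $(|T|+1)^k$ conjunctions of length at most $k$.*

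*Proof.* We use induction on $k$. If $k=0$, the conjunction equals $0$ or $1$ on $V$. Let $k\ge1$, and write the conjunction as a product of literals $v_1\cdots v_m$.

If some $v_i$ equals $1$ on at most half of $V$, apply the induction hypothesis on $V\cap\{v_i=1\}$ and multiply the result by $v_i$. Otherwise, use
$$
v_1\cdots v_m=1-\sum_{i=1}^m(1-v_i)\,v_1\cdots v_{i-1}, \tag{4}
$$
and apply the induction hypothesis to $v_1\cdots v_{i-1}$ on $V\cap\{v_i=0\}$. This gives at most $1+|T|(|T|+1)^{k-1}\le(|T|+1)^k$ terms. ∎

The second lemma uses one random digit to shorten a conjunction from length $\ell$ to roughly $\ell^{3/4}$. Put $t_i^j=1+\sum_{e\le j}4^{-e}\beta_{ie}$. Define $V_j$ in the same way as $V(t)$, but with $t_i'$ ranging over $[t_i^j,\,t_i^j+4^{-j}/2]$. These intervals are nested. The last contains $[t_i,t_i+\eta]$, because $\eta\le4^{-J-1}$. Thus
$$
V_0\supseteq V_1\supseteq\dots\supseteq V_J\supseteq V(t),\qquad [t_i,t_i+\eta]\subseteq[1,3/2]. \tag{5}
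$$
Let $M=2^{s(2J+3)}$, so that $\log M\le7s\log s\le s^2$.

**Lemma 6.** *Fix $1\le j\le J$, the digits $\beta_{ie}$ with $e<j$, and a set $S\subseteq I$ with $|S|\le\ell_{j-1}$. With probability at least $1-\exp(-s^3)$ over $(\beta_{ij})_{i\in I}$, the function $\bar u^S$ agrees on $V_j$ with a signed sum of at most $2M^3$ terms $u^P\bar u^{S'}$, where $|P|\le s^2$ and $|S'|\le\ell_j$.*

*Proof.* Write
$$
\ell=\ell_{j-1}>s^{100},\qquad q=\ell^{-1/3},\qquad h=s^5\ell^{2/3},\qquad R=\{i\in S:\beta_{ij}=1\}.
$$
Partition $Y$ into at most $M$ pieces on which every $g_i$ oscillates by at most $4^{-j}/2$. Say that $i$ *touches* a piece $Q$ if $g_i(y)<t_i^{j-1}+4^{-j}/2$ for some $y\in Q$. This relation does not depend on $R$. If $u\in V_j$ arises from a point of $Q$, then:

- for $i\in S\setminus R$, the equality $u_i=1$ implies that $i$ touches $Q$;
- for $i\in R$, if $i$ touches $Q$, then $g_i<t_i^{j-1}+4^{-j}=t_i^j$ on $Q$, so $u_i=1$.

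For $P,Z\subseteq S$, let $W(P,Z)$ be the set of pieces touched by every index in $P$ and by none in $Z$. The two observations show that, for $P\subseteq S\setminus R$ and $Z\subseteq R$,
$$
W(P,Z)=\emptyset\quad\Longrightarrow\quad u^P\bar u^R=0\ \text{ on }V_j. \tag{6}
$$
Call $i\in S$ *heavy* for a nonempty set $W$ of pieces if it touches more than $q|W|$ of them.

*Step 1: a good event.* We require the following two properties.

(a) $|R|\le h$.

(b) Whenever $|P|\le s^2$, $|Z|\le s^2/q$, and $W(P,Z)$ is nonempty with more than $h$ heavy indices, one of these indices lies in $R$.

Since $\mathbb E\,2^{|R|}\le\exp(q\ell)$, property (a) fails with probability at most $\exp(\ell^{2/3})2^{-h}$. The number of pairs $(P,Z)$ in (b) is at most $(\ell+1)^{2s^2/q}\le\exp(s^4\ell^{1/3})$. For a fixed pair, the heavy indices do not depend on $R$, so the failure probability is at most $(1-q)^h\le\exp(-s^5\ell^{1/3})$. The total is at most $\exp(-s^3)$. (Counting the sets $W$ through short lists of indices is in the spirit of Kleitman and Winston [14].) From now on, assume (a) and (b).

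*Step 2: the expansion.* A *state* consists of sets $P,H,F\subseteq S\setminus R$ and $Z\subseteq R$ with
$$
|W(P,Z)|\le Mq^{|P|}(1-q)^{|Z|},\qquad |H|\le h|P|. \tag{7}
$$
Its *value* is $u^P\bar u^{R\cup H}\bar u^F$. We start from $P=H=Z=\emptyset$ and $F=S\setminus R$, which has value $\bar u^S$.

If $W=W(P,Z)$ is empty, we discard the state, whose value vanishes on $V_j$ by (6). Otherwise, (7) gives
$$
|P|\le D:=\frac{\log M}{\log(1/q)}\le s^2,\qquad |Z|\le s^2/q. \tag{8}
$$

Suppose that some $i\in R$ is heavy for $W$. Then $i\notin Z$, and we add $i$ to $Z$. This preserves both (7) and the value.

Suppose instead that no index of $R$ is heavy. By (b), the set $H'$ of heavy indices in $F$ has at most $h$ elements. List $F\setminus H'$ as $i_1,\dots,i_m$. By (4), the value of the state equals
$$
u^P\bar u^{R\cup H\cup H'}-\sum_{e=1}^m u^{P\cup\{i_e\}}\,\bar u^{R\cup H\cup H'}\,\bar u^{\{i_1,\dots,i_{e-1}\}}.
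$$
We output the first term. The $e$-th summand is the value of a new state, with the same $Z$ and with $(P,H,F)$ replaced by
$$
\big(P\cup\{i_e\},\ H\cup H',\ \{i_1,\dots,i_{e-1}\}\big).
$$
Indeed, $i_e$ is not heavy, so $i_e\notin P$ and $|W(P\cup\{i_e\},Z)|\le q|W|$. Hence (7) holds for the new state.

*Step 3: counting.* Each step enlarges $P$ or $Z$, so the procedure ends by (8). On $V_j$, the function $\bar u^S$ is then a signed sum of the outputs. At most $\ell^p$ outputs have $|P|=p$, so there are at most $2\ell^D=2M^3$ in all. Each satisfies
$$
|R\cup H\cup H'|\le h(s^2+2)\le s^8\ell^{2/3}\le\ell^{3/4}=\ell_j.
$$
This proves the lemma. ∎

*Proof of Proposition 4.* Reveal the digits in the order $j=1,\dots,J$, starting with the single term $\bar u^I$. In round $j$, apply Lemma 6 to the factor $\bar u^S$ of each current term $u^P\bar u^S$. We make all choices by a fixed rule, so the current terms depend only on the earlier digits. By (5), the identities from earlier rounds remain valid.

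The number of terms never exceeds
$$
L_0=(2M^3)^J\le2^{64s\log^2s}.
$$
Hence all rounds succeed, except with probability at most $JL_0\exp(-s^3)$. Each final term involves at most $s^{100}+Js^2\le s^{101}$ variables.

Now condition on the digits $\beta_{ij}$. Partition $Y$ into at most $2^{110s\log s}$ pieces on which every $g_i$ oscillates by at most $\eta$, and choose a point $y_Q$ in each piece $Q$. Call $i$ *undecided* on $Q$ if $|g_i(y_Q)-t_i|\le2\eta$. If $i$ is not undecided, then $u_i$ takes the same value on all elements of $V(t)$ that arise from $Q$.

For a fixed $Q$, the indices are undecided independently, each with probability at most
$$
4\eta\cdot4^{J+1}\le16s^{-103}\le s^{-102}.
$$
Let $m=\lceil66s\log s\rceil$. A given term has at least $m$ undecided variables on a given piece with probability at most $(s^{101}s^{-102})^m=s^{-m}$. The total failure probability is therefore at most
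$$
JL_0\exp(-s^3)+L_0\,2^{110s\log s}\,s^{-m}\le2^{-13s}.
$$

Outside this event, the projection of $V(t)$ to the variables of any one term has at most $2^{110s\log s+m}\le2^k$ elements, where $k=\lceil177s\log s\rceil$. Apply Lemma 5 to each term. We obtain at most $L_0(s^{101}+1)^k=2^{O(s\log^2s)}$ conjunctions of length at most $k$. ∎

**Remark 1.** The length in Proposition 4 is optimal up to a factor $O(\log s)$. For integer $s$, take the $s$ coordinate functions on $Y=[0,2]^s$. Then $V(t)=\{0,1\}^s$, and $\bar u^I$ has degree $s$ on this set.

## 5 Stability and Dimension

In this section $X$ is compact, with diameter at most $1$ and doubling dimension at most $s$, where $s\ge1$.

### 5.1 The Optimal Exponent

We combine Proposition 4 with chaining over partitions at dyadic scales, as in Dudley [15].

**Theorem 7 (Sharp Stability).** *There is an absolute constant $C$ such that, for all $n\ge Cs\log(s+1)$ and all $\mu,\nu\in P(X)$,*
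$$
w_1(\mu,\nu)\le2^{C\log^2(s+1)}\;\theta_{1,n}(\mu,\nu)^{1/(s+1)}.
$$

*Proof.* We apply Section 4 with the parameter $\hat s=\max\{s,s_0\}$. Let $\eta$ be as in (3), and put $k=\lceil C_0\hat s\log\hat s\rceil$ and $L=2^{C_0\hat s\log^2\hat s}$. If $C$ is large, then $n+1\ge k+2$. Write $\theta=\theta_{1,n}(\mu,\nu)$.

Fix an integer $m\ge1$. For $0\le j\le m$, let $r_j=2^{-j}$ and choose a linearly ordered $r_j$-net $A_j$. Then $|A_j|\le2^{sj}$, and $A_0$ is a single point. To each index $(j,a)$ with $a\in A_j$, attach the function $g_{j,a}=f_a/r_j$ and an independent threshold $t_{j,a}$ as in (3).

*Step 1: choosing the radii.* For $j\ge1$ and $a\in A_j$, let
$$
I_{j,a}=\{(i,b): i\in\{j-1,j\},\ b\in A_i,\ d(a,b)\le4r_i\}.
$$
This set has at most $2^{3s}$ indices at each of the two levels, so $|I_{j,a}|\le2^{4s}$. It contains every index $(i,b)$ of these levels for which $B(b,2r_i)$ meets $Y_{j,a}=B(a,2r_j)$.

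Call $(j,a,a')$ *admissible* if $(j-1,a')\in I_{j,a}$. In that case put
$$
I_{j,a,a'}=\{(j,b)\in I_{j,a}:b<a\}\cup\{(j-1,b)\in I_{j,a}:b<a'\}.
$$
The functions with these indices are $1/r_j$-Lipschitz, and $Y_{j,a}$ has diameter at most $4r_j$. They therefore form an $\hat s$-system on $Y_{j,a}$.

Let $\mathcal B_{j,a}$ be the union, over $a'$, of the exceptional events of Proposition 4 for these systems. It has probability at most $2^{-10\hat s}$ and depends only on the random variables indexed by $I_{j,a}$. A given index belongs to at most $2^{3s}+2^{4s}\le2^{5s}$ of the sets $I_{j,a}$. Thus each event shares variables with at most $2^{9s}$ events, itself included.

The Lovász Local Lemma [16] states that finitely many events of probability at most $p$, determined by independent variables, can all be avoided if each shares variables with at most $\Delta$ of them (itself included) and $ep\Delta\le1$. Here $e\,2^{-10\hat s}2^{9s}\le1$. We fix thresholds for which no $\mathcal B_{j,a}$ occurs.

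*Step 2: the masses of the cells.* For $1<\lambda\le1+\eta/2$, let
$$
B^\lambda_{j,a}=B(a,\lambda t_{j,a}r_j).
$$
By (5), we have $\lambda t_{j,a}\in[t_{j,a},t_{j,a}+\eta]$, and the radius lies strictly between $r_j$ and $2r_j$. In particular, the balls of each level cover $X$. Let $\pi^\lambda_j(x)$ be the first $a\in A_j$ with $x\in B^\lambda_{j,a}$, and put
$$
E^\lambda_{j,a,a'}=\{x:\pi_j^\lambda(x)=a,\ \pi_{j-1}^\lambda(x)=a'\}.
$$
This cell is empty unless $(j,a,a')$ is admissible. For an admissible triple, writing $u_{i,b}$ for the indicator of $B^\lambda_{i,b}$, we have
$$
\mathbf 1_{E^\lambda_{j,a,a'}}=u_{j,a}\,u_{j-1,a'}\,\bar u^{I_{j,a,a'}}.
$$

The factor $u_{j,a}$ vanishes outside $Y_{j,a}$. We may therefore replace the last factor by the formula of Proposition 4, and the identity remains valid on all of $X$. The result is a signed sum of at most $L$ conjunctions of length at most $k+2$. The same formula serves for every $\lambda$ in the range. Lemma 1 now gives
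$$
\int_1^{1+\eta/2}|\sigma(E^\lambda_{j,a,a'})|\,d\lambda\le\frac{2^{k+2}L\,\theta}{r_j}. \tag{9}
$$

*Step 3: chaining.* For a 1-Lipschitz function $f$, write
$$
f=f\circ\pi^\lambda_0+\sum_{j=1}^m\big(f\circ\pi^\lambda_j-f\circ\pi^\lambda_{j-1}\big)+\big(f-f\circ\pi^\lambda_m\big).
$$
The first term is constant, and the last is bounded by $2r_m$ in absolute value. On $E^\lambda_{j,a,a'}$, the $j$-th summand is the constant $f(a)-f(a')$, whose absolute value is at most $8r_j$. Since $\sigma(X)=0$ and $|\sigma|(X)\le2$, duality yields
$$
w_1(\mu,\nu)\le4r_m+\sum_{(j,a,a')\text{ admissible}}8r_j\,|\sigma(E^\lambda_{j,a,a'})|.
$$
There are at most $2^{s(j+3)}$ admissible triples at level $j$. Averaging over $\lambda$ and using (9), we obtain
$$
w_1(\mu,\nu)\le4\cdot2^{-m}+K2^{sm}\theta,\qquad K=2^{3s+k+7}L/\eta. \tag{10}
$$

Put $\delta=(K\theta)^{1/(s+1)}$. We claim that $w_1(\mu,\nu)\le9\delta$. If $\delta=0$, let $m\to\infty$ in (10). If $\delta>1/2$, use $w_1\le1$. Otherwise, choose $m\ge1$ with $\delta\le2^{-m}<2\delta$ and apply (10).

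Finally, $\log K=O(\hat s\log^2\hat s)$, so $9K^{1/(s+1)}\le2^{C\log^2(s+1)}$ for a suitable absolute constant $C$. ∎

**Remark 2.** If $b>0$ and $|A_j|=O(2^{bj})$, the count in Step 3 improves the exponent to $1/(b+1)$. The order $n$ is unchanged, and the constant then depends on $X$ and $b$. This applies to every $b$ larger than the upper box dimension of $X$. Moreover, $w_p^p\le w_1$ and $\theta_{1,n}\le\theta_{p,n}$, so Theorem 7 gives a Hölder bound for $w_p$ in terms of $\theta_{p,n}$ for every finite $p\ge1$.

Raising the order further does not improve the exponent.

**Proposition 8.** *Let $N\ge2$ be an integer and $s=\log N$. There are a compact space of diameter $1$ and doubling dimension at most $s$, and probability measures $\mu_j,\nu_j$ on it with $w_1(\mu_j,\nu_j)=2^{-j}$, such that*
$$
\theta_{1,n}(\mu_j,\nu_j)\le(n+1)\,w_1(\mu_j,\nu_j)^{s+1}\qquad\text{for all }n,j\geq 0.
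$$

*Proof.* Take $X=\{1,\dots,N\}^{\mathbb N}$, with $d(x,y)=2^{-i}$ when the longest common prefix of $x$ and $y$ has length $i$. A *$j$-cylinder* is the set of sequences with a given prefix of length $j$. A set of diameter $2^{-j}$ lies in one $j$-cylinder, which is a union of $N$ cylinders of half that diameter. This gives the doubling bound.

Let $\mu_j$ and $\nu_j$ be uniform on the sequences $w111\cdots$ and $w222\cdots$, respectively, where $w$ ranges over the words of length $j$. Then $w_1(\mu_j,\nu_j)=2^{-j}$, and $\sigma=\mu_j-\nu_j$ vanishes on every $j$-cylinder.

Let $f\in\Lambda_n(X)$ have positive weights, since otherwise $f=0$. For $t>0$, the set $\{f<t\}$ is a union of $n+1$ balls of radii at least $t$. For $t>2^{-j}$ it is a union of $j$-cylinders, so its $\sigma$-measure is zero. For smaller $t$, it splits at most $n+1$ of the $j$-cylinders, so $|\sigma(\{f<t\})|\le(n+1)N^{-j}$. By (1), $\theta_{1,n}(\mu_j,\nu_j)\le(n+1)(2N)^{-j}$. ∎

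### 5.2 Stability with One Anchor

One anchor still gives a Hölder estimate, with a much smaller exponent. Part (i) below uses the iteration familiar from superposition theorems (cf. [17]). Part (ii) uses Davies' construction [2] with constant branching.

**Theorem 9 (One-Anchor Stability).**

*(i) For all $\mu,\nu\in P(X)$,*
$$
w_1(\mu,\nu)\le4\,\theta_{1,0}(\mu,\nu)^{\gamma},\qquad \gamma=\frac{4^{-s}}{12(s+1)}.
$$

*(ii) Let $N\ge2$ be an integer and $s=3\log N$. There is a compact space of diameter $1$ and doubling dimension at most $s$ on which any estimate $w_1\le C\,\theta_{1,0}^{\gamma}$ requires*
$$
\gamma\le\frac{9\cdot2^{-s/3}}{s+1}.
$$

*Proof.* (i) Write $\theta=\theta_{1,0}(\mu,\nu)\le1$, $N=2^s$, $q=1-1/(2N^2)\geq 7/8$ and $\rho_j=2^{-4j-2}$. Let $F_0$ be 1-Lipschitz, normalized so that $\|F_0\|_\infty\le1$. We construct functions $F_j$ with
$$
\|F_j\|_\infty\le q^j,\qquad \operatorname{Lip}F_j\le \frac{q^j}{4\rho_j}.
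$$
Given $F_j$, take a $\rho_j$-net $A$ and set
$$
\phi_a=\int_1^2\mathbf 1_{B(a,\lambda\rho_j)}\,d\lambda,\qquad G_j=N^{-2}\sum_{a\in A}F_j(a)\phi_a,\qquad F_{j+1}=F_j-G_j.
$$
At each point, at least one $\phi_a$ equals $1$ and at most $N^2$ are nonzero. So $\kappa=N^{-2}\sum_a\phi_a$ takes values in $[N^{-2},1]$. Where $\phi_a\ne0$, we have $|F_j-F_j(a)|\le q^j/2$. Hence
$$
|F_{j+1}|\le(1-\kappa)q^j+\kappa q^j/2\le q^{j+1}.
$$
Each $\phi_a$ is $1/\rho_j$-Lipschitz, so $\operatorname{Lip}G_j\le2q^j/\rho_j$. Therefore
$$
\operatorname{Lip}F_{j+1}\le\frac{9q^j}{4\rho_j}\le\frac{q^{j+1}}{4\rho_{j+1}},
$$
which completes the induction.

By (2), $|\int\phi_a\,d\sigma|\le\theta/\rho_j$. Since $|A|\le N^{4j+2}$, it follows that $|\int G_j\,d\sigma|\le4(2N)^{4j}\theta$. Summing over $j<m$ gives
$$
w_1(\mu,\nu)\le2q^m+(2N)^{4m}\theta.
$$
If $\theta=0$, let $m\to\infty$. Otherwise take $m=\lfloor\ln(1/\theta)/(8\ln(2N))\rfloor$. The second term is then at most $\theta^{1/2}$, and the first is at most $\frac{16}{7}\theta^\gamma$.

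(ii) Let $G$ be the graph obtained from a clique on $N$ vertices by attaching $N$ leaves to each vertex. Give the leaves weight $c=1/(N^2-N)$ and the clique vertices weight $-c$. Every closed neighborhood has weight $0$. The total weight is $1$, and the total absolute weight is $\tau=(N+1)/(N-1)$.

For distinct $x,y\in G^{\mathbb N}$ whose longest common prefix has length $i$, put $d(x,y)=2^{-i-1}$ if their next letters are adjacent, and $d(x,y)=2^{-i}$ otherwise. In any triangle, either all sides are within a factor $2$ of each other, or the two longest are equal. So $d$ is a metric. Let $X$ consist of two copies of $G^{\mathbb N}$, with all distances between the copies equal to $1$.

A set of diameter $2^{-j}$ meets at most $N$ of the $j$-cylinders. For $j\ge1$, this is because its points share their first $j-1$ letters and their $j$-th letters form a clique. For $j=0$ there are only two cylinders. Each $j$-cylinder is a union of $N^2$ sets of diameter $2^{-j-1}$, one for each edge that ends at a leaf. Hence the doubling dimension is at most $3\log N$.

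Place one atom in each $j$-cylinder. Its mass is $\tau^{-j}$ times the product of the weights of the letters of the prefix, with the sign reversed on the second copy. The resulting measure $\sigma$ has total mass $0$ and total variation $2$. So $\sigma=\mu-\nu$ with $\mu,\nu\in P(X)$. Testing against the indicator of the first copy gives $w_1(\mu,\nu)\ge\tau^{-j}$.

Let $i\ge1$ and $2^{-i}<t\le2^{1-i}$. The ball $B(x,t)$ consists of the points of the $(i-1)$-cylinder of $x$ whose $i$-th letter lies in the closed neighborhood of $x_i$. Its $\sigma$-measure is zero if $i\le j$. If $i>j$, it contains at most one atom, of absolute mass $(N^2+N)^{-j}$. Balls of radius greater than $1$ equal $X$. Thus (1) gives $\theta_{1,0}(\mu,\nu)\le(2N^2)^{-j}$. Letting $j\to\infty$, we conclude that
$$
\gamma\le\frac{\ln\tau}{\ln(2N^2)}\le\frac{4/N}{\frac23(s+1)\ln2}\le\frac{9\cdot2^{-s/3}}{s+1}.
$$
This proves the theorem. ∎

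**Remark 3.** The space in (ii) has metric covering dimension at least $2^{s/3}-1$. To see this, take a minimal finite cover by balls of radii at most $1$. Let $i$ be the largest index that occurs in the above description of its balls. By minimality, the $(i-1)$-cylinder containing such a ball is covered by balls of the same index $i$. Their closed neighborhoods cover $G$, so they include those of all $N$ clique vertices, or those of all $N$ leaves at one vertex. In either case $N$ distinct balls share a point.

On this space, therefore, [1, Theorem 10] requires at least $2^{s/3}$ anchors to identify measures of full support. Theorem 2 requires one, and Theorem 7 gives the exponent $1/(s+1)$ with $O(s\log s)$.

## 6 Summary and Discussion

In finite dimension, the order of the observable hierarchy governs stability and has no effect on uniqueness. On spaces of doubling dimension $s$, the worst-case Hölder exponent is $2^{-\Theta(s)}$ with one anchor. It reaches $1/(s+1)$ with $O(s\log s)$ anchors and stays there at every higher finite order. Several questions are not settled here.

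- We do not know the least number of anchors that gives the exponent $1/(s+1)$. For large $s$ it is at least two, by Theorem 9(ii). Remark 1 limits our method, but it is not a lower bound for this number.
- The absolute constants in Theorem 7 are very large, and we have not tried to optimize them.
- The optimal exponent relating $w_p$ to $\theta_{p,n}$ for $p>1$ is not determined by Remark 2.
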